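# A Short Construction of the Mean Field Flow of Hybrid Kernel SVGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid kernel Stein variational gradient descent (h-SVGD) drives particles with one kernel and repels them with another. MacDonald, Sisson and Pathiraja showed that its mean field characteristic flow exists, is unique and solves the hybrid Stein partial differential equation, using a local contraction followed by continuation. We give a shorter proof with no local theory. A scalar damping factor makes the velocity globally Lipschitz, and the moment inequality shows that this factor equals one along every solution. We assume bounded translation invariant kernels with bounded derivatives, a positive definite driving kernel, and a potential $V\ge0$ whose gradient and Hessian are $O(1+V)$ and which is integrable under the initial law. These assumptions are weaker than the original ones. We recover the original moment bound, with its prefactor corrected, except for constant driving kernels, where we show that it can fail. For proportional kernels, and under integrability conditions, we also derive the gradient flow structure and the biased fixed point.

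## 1 Introduction

Stein variational gradient descent (SVGD) approximates a density $\pi\propto e^{-V}$ by a system of interacting particles (Liu & Wang, 2016). Its hybrid variant, due to D'Angelo et al. (2021), allows the driving and repulsive terms to have different kernels. MacDonald et al. (2025) developed the mean field theory of this variant. Their Proposition 3.2 constructs the dynamics on any finite time interval, and it is the main subject of this paper. Their Proposition 3.3 and Corollary 3.4 identify a gradient flow structure and a biased fixed point when the kernels are proportional.

Their existence proof adapts that of Lu et al. (2019, Theorem 3.2), which is the closest earlier argument. One fixes a ball of maps around the identity and shows that an integral operator preserves it for a short time. One then shortens the time to obtain a contraction, proves a moment bound, and iterates the construction to reach a given horizon. He et al. (2022) also start from a ball and a short time interval in their study of regularised SVGD. Balasubramanian et al. (2026) treat certain unbounded kernels, again by local existence followed by a Lyapunov estimate.

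Our proof rests on two observations. First, the size and the local Lipschitz constant of the velocity are both at most a multiple of the current moment $m=\int(1+V)\,d\rho$. Multiplying the velocity by $\min(1,M/m)$ therefore makes it globally Lipschitz. Second, slowing all particles by the same factor preserves the moment inequality. For an explicit $M$, the damped and undamped equations then have the same solutions.

Cutoffs of this kind are known. Caraballo et al. (2006) use a factor of the same form in the globally modified Navier–Stokes equations, and Baldi (2025) uses a moment cutoff to obtain globally Lipschitz fields in consensus-based optimisation. The use of positive definiteness in the moment inequality is due to Lu et al. (2019). Our contributions are the following.

* We prove existence, uniqueness and the moment bound together on all of $[0,T]$. The proof needs no invariant ball, short time interval, exit time or continuation.
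* We state weaker assumptions, (A) and (B) below, under which the result holds, and we clarify how the moment bound depends on the two kernels.
* We give brief derivations of the gradient flow and its fixed point, under explicit integrability conditions. Under (A) and (B), we also exclude convergence to $\pi$ when the driving kernel is Gaussian and the repulsive kernel is integrable with a different integral.

Section 2 fixes notation and Section 3 states the results. Appendix A contains all proofs, and Appendix B gives an example concerning the moment bound.

## 2 Background

### 2.1 Notation

We work on $\mathbb R^d$. Euclidean and operator norms are written $|\cdot|$, and $\|\cdot\|$ is the supremum norm. Put $W=1+V$. Let $\mathcal P_V$ be the set of probability measures $\mu$ with $\|\mu\|_{\mathcal P_V}:=\int W\,d\mu<\infty$. The pushforward of $\mu$ by a map $u$ is $u_\#\mu$.

Let $C_b$ be the Banach space of bounded continuous maps $\mathbb R^d\to\mathbb R^d$. Let $Y=\mathrm{id}+C_b$, with distance $\|u-w\|$. We write $X\in C^1([0,T];Y)$ when $X-\mathrm{id}\in C^1([0,T];C_b)$.

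The only existence theorem we use is Picard's. *If $G:Y\to C_b$ is Lipschitz with constant $\Lambda>0$, then $\dot X=G(X)$, $X_0=\mathrm{id}$ has exactly one solution in $C^1([0,T];Y)$.* Indeed, the map $X\mapsto \mathrm{id}+\int_0^\cdot G(X_s)\,ds$ contracts $C([0,T];Y)$ by a factor $1/2$ in the complete metric $\sup_t e^{-2\Lambda t}\|X_t-X'_t\|$ (Bielecki, 1956).

### 2.2 Reproducing Kernel Hilbert Spaces

A symmetric kernel $k$ is positive definite if all finite sums $\sum_{i,j}a_ia_jk(x_i,x_j)$ are nonnegative. It then has a reproducing kernel Hilbert space $\mathcal H$. If $k$ is also bounded and continuous, and $g\in L^1(\mu;\mathbb R^d)$, the reproducing property gives

$$\iint k(x,y)\,g(x)\cdot g(y)\,d\mu(x)\,d\mu(y)=\Big\|\int k(\cdot,y)g(y)\,d\mu(y)\Big\|_{\mathcal H^d}^2\ge0. \tag{1}$$

The Gaussian, or radial basis function (RBF), kernel of bandwidth $h>0$ is $\exp(-|x-y|^2/(2h))$.

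### 2.3 Hybrid Kernel Stein Variational Gradient Descent

Given a driving kernel $k_1$ and a repulsive kernel $k_2$, particles with law $\mu$ move with velocity

$$v_\mu(x)=\int J(x,y)\,d\mu(y),\qquad J(x,y)=-k_1(y,x)\nabla V(y)+\nabla_yk_2(y,x). \tag{2}$$

The hybrid Stein PDE is

$$\partial_t\rho_t+\nabla\cdot(\rho_tv_{\rho_t})=0,\qquad \rho_0=\nu. \tag{3}$$

A weak solution on $[0,T]$ is a weakly continuous curve, bounded in $\mathcal P_V$, such that

$$\int\phi(t,\cdot)\,d\rho_t-\int\phi(0,\cdot)\,d\nu=\int_0^t\!\!\int(\partial_s\phi+\nabla\phi\cdot v_{\rho_s})\,d\rho_s\,ds \tag{4}$$

for all $t\le T$ and all $\phi\in C^1_c([0,T]\times\mathbb R^d)$.

## 3 Theoretical Results

### 3.1 Definitions and Assumptions

We use one assumption on the potential and one on the kernels.

**(A)** $V\in C^2$, $V\ge0$, and there is $L>0$ with $|\nabla V|\le LW$ and $|\nabla^2V|\le LW$.

**(B)** $k_i(x,y)=K_i(x-y)$ for even functions $K_1\in C^1$ and $K_2\in C^2$. These functions, and their derivatives up to the stated orders, are bounded by some $B>0$. The kernel $k_1$ is positive definite.

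Both follow from the assumptions of MacDonald et al. (2025). Their (A1) makes $V$ smooth and nonnegative. Their (A2), taken at $x=y$, gives $|\nabla V|^q,|\nabla^2V|^q\le2C_VW$ for some $q>1$. Since $W\ge1$, Assumption (A) holds with $L=(2C_V)^{1/q}$. Their (B1) gives (B), because their kernels are positive definite and so satisfy $|K_i|\le K_i(0)$.

We do not need their (A3), the condition $V\to\infty$, or positive definiteness of $k_2$.

### 3.2 Hybrid Stein PDE

**Definition 3.1.** A mean field characteristic flow started from $\nu$ is a family of maps $X_t:\mathbb R^d\to\mathbb R^d$, of class $C^1$ in $t$, with

$$\partial_tX_t(x)=v_{\rho_t}(X_t(x)),\qquad \rho_t=(X_t)_\#\nu,\qquad X_0=\mathrm{id}. \tag{5}$$

The following is the main result.

**Proposition 3.1.** *Assume (A) and (B), and let $\nu\in\mathcal P_V$ and $T>0$. Then (5) has exactly one solution $X\in C^1([0,T];Y)$. The curve $\rho_t$ is a weak solution of (3), and*

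$$\|\rho_t\|_{\mathcal P_V}\le\|\nu\|_{\mathcal P_V}\exp\big(L\|\nabla K_2\|\,t\big). \tag{6}$$

*In particular, if $K_1$ is not constant, then with $C=L\max(1,\|\nabla K_2\|/\|\nabla K_1\|)$,*

$$\|\rho_t\|_{\mathcal P_V}\le\|\nu\|_{\mathcal P_V}\exp\big(C\min(\|\nabla K_1\|,\|\nabla K_2\|)\,t\big). \tag{7}$$

Inequality (7) is the bound in Proposition 3.2 of MacDonald et al. (2025), where $C$ likewise depends on $K_1$, $K_2$ and $V$. Our statement makes two necessary corrections.

* The prefactor appears there as $\|\pi\|_{\mathcal P_V}$. Setting $t=0$ shows that it must refer to the initial law, as it does in Lu et al. (2019).
* For constant $K_1$, inequality (7) can be false (Appendix B). Existence, uniqueness and (6) still hold in that case. A strictly positive definite kernel is never constant.

### 3.3 Kernelised Wasserstein Gradient Flow and Fixed Point: $k_2=ck_1$

This subsection does not use (A) or (B). Let $\pi\propto e^{-V}$ be a probability density with $V\in C^1$, and let $k_1$ be any $C^1$ positive definite kernel. Write $T_{k_1,\rho}g(x)=\int k_1(y,x)g(y)\rho(y)\,dy$.

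Call a positive $C^1$ probability density $\rho$ *admissible* if, for each $x$ and with $\kappa=k_1(\cdot,x)$, the functions $\rho\nabla\kappa$, $\kappa\nabla\rho$ and $\kappa\rho\nabla V$ are integrable and $\int\nabla(\kappa\rho)=0$. These are the conditions implicit in the integration by parts of MacDonald et al. (2025). If $\kappa$ and $\nabla\kappa$ are bounded, it suffices that $\nabla\rho$ and $\rho\nabla V$ be integrable.

A functional derivative of $\mathcal F$ at $\rho$ is a function $\frac{\delta\mathcal F}{\delta\rho}$ such that

$$\frac{d}{d\epsilon}\mathcal F\big(\rho+\epsilon(\tilde\rho-\rho)\big)\Big|_{\epsilon=0^+}=\int\frac{\delta\mathcal F}{\delta\rho}\,(\tilde\rho-\rho)\,dx$$

for all bounded, compactly supported probability densities $\tilde\rho$ (Santambrogio, 2015, Definition 7.12). Its spatial gradient is the Wasserstein gradient $\nabla_{\mathrm W}\mathcal F(\rho)$.

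**Proposition 3.2.** *Let $k_2=ck_1$ with $c>0$, let $\mathcal F(\rho)=\int(c\log\rho-\log\pi)\rho\,dx$, and let $\rho$ be admissible. Then*

$$v_\rho=-T_{k_1,\rho}\big(c\nabla\log\rho-\nabla\log\pi\big). \tag{8}$$

*If $\mathcal F(\rho)$ is finite, then $\nabla_{\mathrm W}\mathcal F(\rho)=c\nabla\log\rho-\nabla\log\pi$. On such densities, (3) is therefore the kernelised gradient flow*

$$\partial_t\rho_t=\nabla\cdot\big(\rho_t\,T_{k_1,\rho_t}\nabla_{\mathrm W}\mathcal F(\rho_t)\big).$$

**Corollary 3.3.** *Let $k_2=ck_1$ with $c>0$. If $\pi^{1/c}$ is integrable and its normalisation $\rho^*$ is admissible, then $\rho^*$ is a fixed point of (3). It differs from $\pi$ whenever $c\ne1$.*

Both results are due to MacDonald et al. (2025), and the case $c=1$ goes back to Liu (2017). The proof of (8) is the usual integration by parts. We obtain the functional derivative from convexity instead of a term by term expansion.

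### 3.4 Non-Convergence to the Target: General Kernels

A fixed point different from $\pi$ does not by itself prevent a solution from converging to $\pi$. The next result addresses convergence directly. By uniqueness, Proposition 3.1 defines $\rho_t$ for all $t\ge0$.

**Proposition 3.4.** *Assume (A) and (B), let $\pi\propto e^{-V}$ be a probability density, and let $\nu\in\mathcal P_V$. Suppose that $f=(K_1-K_2)*\pi$ is not constant and that either*

*(i) $k_1$ is an RBF kernel, or*

*(ii) $\sup_{t\ge0}\int|\nabla V|^q\,d\rho_t<\infty$ for some $q>1$.*

*Then $\rho_t$ does not converge weakly to $\pi$ as $t\to\infty$.*

If $K_1$ and $K_2$ are integrable with different integrals, then $f$ is integrable with nonzero integral, so it is not constant. The proposition thus applies, for every $\nu\in\mathcal P_V$, to an RBF kernel $k_1$ with $k_2=ck_1$ and $c\neq1$. It also applies to two RBF kernels of different bandwidths.

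## 4 Conclusion

Under (A) and (B), the mean field flow of h-SVGD on a finite time interval solves a globally Lipschitz ordinary differential equation. One mean value estimate and one moment inequality are enough to establish this, and Picard's theorem then gives existence and uniqueness. Taking $K_1=K_2$ gives the same short proof of Theorem 3.2 of Lu et al. (2019).

## A Proofs

For Proposition 3.1, assume (A) and (B), and fix $\nu\in\mathcal P_V$ and $T>0$. Set

$$a=B(3L+2),\qquad b=L\|\nabla K_2\|,\qquad M=\|\nu\|_{\mathcal P_V}\,e^{bT}.$$

Here $J(x,y)=-K_1(x-y)\nabla V(y)-\nabla K_2(x-y)$. The product rule and the bound $|\nabla\log W|\le L$ give

$$|J(x,y)|\le aW(y),\qquad |D_xJ(x,y)|+|D_yJ(x,y)|\le aW(y),\qquad W(y')\le e^{L|y'-y|}W(y). \tag{9}$$

For $u\in Y$, define

$$m(u)=\int W(u(y))\,d\nu(y),\qquad F(u)(x)=\int J(u(x),u(y))\,d\nu(y),\qquad \lambda(u)=\min\Big(1,\frac{M}{m(u)}\Big).$$

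By (9) and dominated convergence, $m(u)$ is finite, $F(u)\in C_b$ and $\|F(u)\|\le a\,m(u)$. In this notation, (5) reads $\dot X=F(X)$, $X_0=\mathrm{id}$, and $m(X_t)=\|\rho_t\|_{\mathcal P_V}$.

**Lemma A.1.** *The map $G=\lambda F:Y\to C_b$ is globally Lipschitz.*

*Proof.* Let $u,w\in Y$ with $m(u)\le m(w)$, and put $\delta=\|u-w\|$. On the segment from $u(y)$ to $w(y)$ we have $W\le e^{L\delta}W(u(y))$. Hence $m(w)\le e^{L\delta}m(u)$, which gives

$$\lambda(w)\le\lambda(u)\le e^{L\delta}\lambda(w).$$

By the same bound on $W$, the mean value inequality for $J$ gives

$$\|F(u)-F(w)\|\le a\,\delta e^{L\delta}m(u).$$

Since $\lambda m\le M$,

$$\begin{aligned}\|G(u)-G(w)\|&\le\lambda(u)\|F(u)-F(w)\|+\big(\lambda(u)-\lambda(w)\big)\|F(w)\|\\&\le aM\big(\delta e^{L\delta}+e^{L\delta}-1\big).\end{aligned}$$

For $\delta\le1$, this is at most $aM(1+L)e^L\delta$. For $\delta>1$, the bound $\|G\|\le aM$ gives $\|G(u)-G(w)\|\le2aM\delta$. ∎

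**Lemma A.2.** *Let $X\in C^1([0,T];Y)$ satisfy $X_0=\mathrm{id}$ and $\dot X_t=\theta_tF(X_t)$ for some numbers $\theta_t\in[0,1]$. Then $m(X_t)\le\|\nu\|_{\mathcal P_V}e^{bt}\le M$ on $[0,T]$.*

*Proof.* The continuous curves $X-\mathrm{id}$ and $\dot X$ are bounded in $C_b$. By (A) and (9), $|\partial_tW(X_t(x))|$ is therefore at most a constant times $W(x)$, so we may differentiate under the integral. With $\mu=(X_t)_\#\nu$,

$$\begin{aligned}\frac{d}{dt}m(X_t)={}&-\theta_t\iint K_1(x-y)\,\nabla V(x)\cdot\nabla V(y)\,d\mu(x)\,d\mu(y)\\&-\theta_t\iint\nabla V(x)\cdot\nabla K_2(x-y)\,d\mu(x)\,d\mu(y).\end{aligned}$$

The first term is nonpositive by (1). The second is at most $b\,m(X_t)$ by (A). Thus $e^{-bt}m(X_t)$ is nonincreasing. ∎

*Proof of Proposition 3.1.* Consider the two equations

$$\dot X=F(X)\qquad\text{and}\qquad\dot X=\lambda(X)F(X)$$

in $C^1([0,T];Y)$, both with $X_0=\mathrm{id}$. Lemma A.2 applies to any solution of either one and shows that $\lambda(X_t)=1$ throughout $[0,T]$. The two equations therefore have the same solutions. By Lemma A.1 and Picard's theorem, the second has exactly one. This proves existence and uniqueness.

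Lemma A.2 also gives (6), and (7) follows because $C\min(\|\nabla K_1\|,\|\nabla K_2\|)=b$.

Finally, $\rho_t$ is weakly continuous by dominated convergence. For a test function $\phi$, the chain rule gives

$$\frac{d}{ds}\phi(s,X_s(x))=(\partial_s\phi+\nabla\phi\cdot v_{\rho_s})(s,X_s(x)).$$

The right side is bounded, and integrating against $ds\,d\nu(x)$ gives (4). ∎

*Proof of Proposition 3.2.* By admissibility,

$$\int\nabla_yk_2(y,x)\,\rho(y)\,dy=-c\int k_1(y,x)\,\nabla\rho(y)\,dy.$$

Substituting this into (2) gives (8).

Next write $\mathcal F(\rho)=\int\psi(x,\rho(x))\,dx$, where $\psi(x,r)=r(c\log r-\log\pi(x))$ is convex in $r\ge0$. Let $\chi=\tilde\rho-\rho$. The quotient

$$\frac{\psi(x,\rho+\epsilon\chi)-\psi(x,\rho)}{\epsilon}$$

is integrable at $\epsilon=1$. By convexity it decreases to $(c\log\rho+c-\log\pi)\chi$ as $\epsilon\downarrow0$. Monotone convergence shows that $c\log\rho+c-\log\pi$ is a functional derivative, and its gradient is as stated. ∎

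*Proof of Corollary 3.3.* We have $c\nabla\log\rho^*=\nabla\log\pi$, so $v_{\rho^*}=0$ by (8). If $\rho^*=\pi$ and $c\ne1$, then $\nabla\log\pi=0$. This is impossible for a probability density on $\mathbb R^d$. ∎

*Proof of Proposition 3.4.* Suppose that $\rho_t\to\pi$ weakly. In case (i), the bound $|\nabla V(y)|\le LW(0)e^{L|y|}$ shows that $J(x,y)$ is bounded for $x$ in any compact set, uniformly in $y$. In case (ii), lower semicontinuity gives $\nabla V\in L^q(\pi)$. In both cases $K_1(x-\cdot)\pi$ and its gradient are integrable, so integration by parts with $\nabla\pi=-\pi\nabla V$ gives

$$v_\pi=\nabla K_1*\pi-\nabla K_2*\pi=\nabla f.$$

Let $\eta\in C_c^\infty$ equal one near the origin, and put $\phi=f\,\eta(\cdot/R)\in C^1_c$. Since $f$ and $\nabla f$ are bounded,

$$\int\nabla\phi\cdot v_\pi\,d\pi\longrightarrow\int|\nabla f|^2\,d\pi>0\qquad(R\to\infty).$$

Fix $R$ for which the left side is positive. By the chain rule,

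$$\frac{d}{dt}\int\phi\,d\rho_t=\iint\nabla\phi(x)\cdot J(x,y)\,d\rho_t(x)\,d\rho_t(y).$$

The integrand is continuous. It is bounded in case (i). In case (ii) it is bounded in $L^q(\rho_t\otimes\rho_t)$ uniformly in $t$, and hence uniformly integrable. Since $\rho_t\otimes\rho_t\to\pi\otimes\pi$ weakly, the derivative tends to $\int\nabla\phi\cdot v_\pi\,d\pi>0$. This contradicts $|\int\phi\,d\rho_t|\le\|\phi\|$. ∎

## B Additional Details on the Moment Bound

Take $d=1$, $\varepsilon\in[0,1]$, and

$$V(x)=\tfrac12x^2,\qquad K_2(x)=e^{-x^2/2},\qquad K_1=1+\varepsilon K_2,\qquad \nu=\tfrac12(\delta_{-1}+\delta_1).$$

Both kernels are positive definite, and assumptions (A1)–(A3) and (B1) of MacDonald et al. (2025) hold. Also $\|\nu\|_{\mathcal P_V}=\|\pi\|_{\mathcal P_V}=3/2$. By symmetry,

$$\frac{d}{dt}\|\rho_t\|_{\mathcal P_V}\Big|_{t=0}=v_\nu(1)=e^{-2}-\frac\varepsilon2\,(1-e^{-2}).$$

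A bound of the form (7) forces this derivative to be at most $\frac32C\varepsilon\|K_2'\|$. For $\varepsilon=0$, when $K_1$ is constant, no $C$ works. As $\varepsilon\downarrow0$, any valid $C$ must grow at least like $1/\varepsilon$. The constant in (7) therefore cannot be chosen independently of $K_1$, and along this family the value in Proposition 3.1 has the correct order.
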